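\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathsf C}
\newcommand{\sM}{\mathsf M}
\newcommand{\he}{\mathrm{he}}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{Hierarchical Spectral Methods\\ for Wide and Deep Compositional Targets}
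\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tabanelli, Dandi, Pesce and Krzakala introduced a spectral method for targets built from two layers of random polynomials, with $d^\varepsilon$ hidden features of degree $k$. They bounded its moment matrix along the teacher directions for $\varepsilon<1/3$, and conjectured that it recovers the features. We bound the whole matrix in operator norm for every $\varepsilon<k$. The conjecture is true for $\varepsilon<\min\{k,2\}$, with $n\gg d^{k+\varepsilon}$ samples and no logarithmic loss. It is false for the ReLU readout when $2\le\varepsilon<k$. Adding imaginary Gaussian noise to the inputs removes the obstruction, and the resulting method extends to any fixed depth. Given a suitable label transformation, it recovers every hidden layer and learns the target in polynomial time, with a sample exponent that does not grow with depth. For example, $n\gg d^4$ samples suffice for $L$ dense quadratic layers of width $d$, although their composition has degree $2^L$.
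\end{abstract}

\section{Introduction}

Depth can help a learner when the target is made of simple pieces that can be found one after another. \citet{TDPK} proposed a model in which to test this idea. A Gaussian input in $\R^d$ is mapped to $d_1\asymp d^\varepsilon$ random Hermite features of degree $k$, and the label is a function of a random quadratic form in these features. Their estimator diagonalizes a label-weighted moment matrix $\widehat C$. Their main theorem identifies the compression of $\widehat C$ to the teacher subspace when $\varepsilon<1/3$. A compression does not determine the eigenvectors, and they leave recovery, for $n\gg d^{k+\varepsilon}$ and $\varepsilon<k$, as a conjecture.
\begin{center}
\textit{\textbf{Q1:} At which widths do the leading eigenvectors of $\widehat C$ recover the hidden features?}
\end{center}

They also list deeper hierarchies as an open direction. Two difficulties appear with a third polynomial layer. The centered label becomes asymptotically orthogonal to all quadratic functions of the first-layer features, so the signal used at depth two vanishes. Moreover, each stage must work with features that were only estimated.
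\begin{center}
\textit{\textbf{Q2:} Can a layer-wise spectral method learn deeper compositions,\\ with a sample exponent that does not grow with depth?}
\end{center}

We answer both questions. One effect lies behind the two answers: the label is weakly correlated with the \emph{norm} of each layer. At the input, this correlation shifts the spectrum of $\widehat C$ and defeats the estimator when $d_1\gtrsim d^2$. At a hidden layer, it reveals the span of that layer's features, however many layers lie above it.

\section{Settings, Main Results, and Related Work}

\paragraph{Data and target functions.}
Fix a depth $L\ge2$, degrees $k_1,\dots,k_L$ and widths $d_0=d,d_1,\dots,d_{L-1},d_L=1$. We observe independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and
\begin{equation}\label{eq:model}
h^{(0)}=x,\qquad h^{(\ell)}_a=\big\langle A^{(\ell)}_a,H_{k_\ell}(h^{(\ell-1)})\big\rangle\quad(a\le d_\ell),\qquad y=f^\star(x)=g(h^{(L)}).
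\end{equation}
Here $H_k$ is the normalized Hermite tensor, so that $H_2(u)=(uu^\top-I)/\sqrt2$. The last layer is quadratic, and $A^{(L)}$ is a symmetric matrix. The model of \citet{TDPK} is the case $L=2$.

Let $\he_j$ be the orthonormal Hermite polynomials. In an orthonormal basis of symmetric tensors, $H_{k_\ell}(u)$ is the vector $\phi_\ell(u)=(\prod_a\he_{\beta_a}(u_a))_{|\beta|=k_\ell}$. Thus $h^{(\ell)}=A^{(\ell)}\phi_\ell(h^{(\ell-1)})$ for $\ell<L$, with $A^{(\ell)}\in\R^{d_\ell\times D_\ell}$. We write
\[
D_\ell=\binom{d_{\ell-1}+k_\ell-1}{k_\ell}\asymp d_{\ell-1}^{k_\ell},\qquad K_\ell=k_1\cdots k_\ell\quad(K_0=1),\qquad \nu_j=\E[g(G)\he_j(G)],
\]
where $G\sim\mathcal N(0,1)$. The features of layer $\ell$ have degree $K_\ell$ in $x$.

\paragraph{Notation.}
The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_x$ is the $L^2$ norm over the input, and $\|\cdot\|_p$ is the $L^p$ norm over all variables not conditioned on. Constants $C,c>0$ do not depend on $d$ or $n$, and $\tO$ hides powers of $\log d$. Throughout, $d$ is large and $n$ is at most polynomial in $d$. A quantity is \emph{negligible} if it is $O(d^{-\gamma})$ for every $\gamma$. A bound holds \emph{whp} if, for every $\gamma$, it holds with probability $1-O(d^{-\gamma})$ and constants depending on $\gamma$.

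\paragraph{Expected performance: heuristic.}
Suppose that the layers below $\ell$ are known. A moment matrix of size $D_\ell$ has sampling noise of order $\sqrt{D_\ell/n}$. For the last hidden layer, the signal is $\nu_1A^{(L)}$, whose eigenvalues have order $d_\ell^{-1/2}$. For an earlier layer, $\|h^{(\ell)}\|^2/d_\ell$ sets the variance of $h^{(L)}$, which produces $d_\ell$ equal eigenvalues of order $1/d_\ell$. This suggests the sample size
\begin{equation}\label{eq:nstar}
n_\star=\max\Big\{d_{L-1}D_{L-1},\ \max_{1\le\ell\le L-2}d_\ell^2D_\ell\Big\}.
\end{equation}

\subsection*{Summary of Main Results}
\begin{itemize}[leftmargin=1.2em]
\item \textbf{The full moment matrix.} For $L=2$, Theorem~\ref{thm:op} strengthens Theorem~3.1 of \citet{TDPK}. It removes the projection on the teacher, extends $\varepsilon<1/3$ to $\varepsilon<k$, drops the Lipschitz condition on $g$, and removes the logarithms from the leading sampling error.
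\item \textbf{The exact range of the recovery conjecture.} When $\nu_2\ne0$, the original estimator recovers the hidden subspace if and only if $\varepsilon<2$. For odd readouts it does so for every $\varepsilon<k$ (Theorem~\ref{thm:conj}).
\item \textbf{Any fixed depth.} Algorithm~\ref{alg} recovers every hidden layer and learns $f^\star$ from $n\gg n_\star$ samples, whenever each $d_\ell$ is polynomially smaller than $D_\ell$ (Theorem~\ref{thm:deep}). Every stage uses estimated features. For $L=2$ this gives learning from $n\gg d^{k+\varepsilon}$ samples for all $\varepsilon<k$.
\end{itemize}

\subsection{Further Related Work}

\paragraph{Hierarchical and compositional models.}
The closest later work is \citet{WZ}. They study the matrix $\widehat C$ for $L=2$ and a diagonal second layer with power-law entries, and obtain recovery thresholds for individual features. \citet{LoFi} propose an iterated spectral procedure as a general model of deep feature learning. Three-layer networks and polynomial features are analyzed by \citet{NDL}, \citet{WNL} and \citet{Fu}. Deep targets with a tree structure appear in \citet{DPZK} and \citet{Ren}. \citet{Tang} learn input-convex polynomial networks with active queries, and \citet{Bafna} decompose sums of powers of random polynomials given their coefficients. We know of no earlier polynomial-time guarantee for the dense model \eqref{eq:model}, from random examples, whose sample exponent is independent of depth.

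\paragraph{Spectral methods.}
Transforming the labels before a spectral step is standard \citep{LuLi,MM}. So is unfolding an empirical Hermite tensor \citep[see][]{DLB}. In conditional expectation, each stage of Algorithm~\ref{alg} is such an unfolding, restricted to a subspace supplied by the previous stage. We control the sampling noise with the inequalities of \citet{BBvH} and \citet{BvH}.

\paragraph{Gaussian equivalence.}
\citet{Wen} show that Gaussian equivalence can fail for random features under quadratic scaling. We avoid Gaussian approximation over the input and use the exact conditional Gaussianity of a layer over its weights. This fact underlies the kernel recursions for random networks \citep{DFS}, and Hermite expansions of functionals of random networks are used by \citet{DMM}. The Wick calculus below is classical \citep{Janson}.

\section{Hierarchical Spectral Methods}

\begin{assumption}\label{ass:teacher}
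The degrees satisfy $k_1\ge1$, $k_\ell\ge2$ for $\ell\ge2$, and $k_L=2$. For $1\le\ell<L$, $d_\ell\asymp d^{\varepsilon_\ell}$ with $0<\varepsilon_\ell<k_\ell\varepsilon_{\ell-1}$ and $\varepsilon_0=1$. The symmetric tensors $A_a^{(\ell)}$ are independent of each other and of the data. Their entries are $\mathcal N(0,d_{\ell-1}^{-k_\ell})$ and independent up to symmetry.
\end{assumption}
\begin{assumption}\label{ass:g}
The readout $g$ is measurable, grows at most polynomially, and has $\nu_1\ne0$.
\end{assumption}
\begin{assumption}[only for $L\ge3$]\label{ass:T}
We are given a function $\cT$ such that $\tilde g=\cT\circ g$ is smooth, $\tilde g$ and each of its derivatives grow at most polynomially, $\E[\tilde g(G)G]=0$, and $\tilde\nu_2:=\E[\tilde g(G)\he_2(G)]\ne0$.
\end{assumption}
For the identity and for $\tanh$, take $\cT(y)=y^2$. For ReLU, a combination of two smooth bumps in $(0,\infty)$ works, because $\he_1$ and $\he_2$ are linearly independent there.

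\paragraph{The original estimator.}
Let $L=2$, $k=k_1$, $\varepsilon=\varepsilon_1$ and $\phi=\phi_1$. The matrix of \citet{TDPK}, and its average over the data and the first layer, are
\[
\widehat C=\frac1n\sum_{\mu=1}^ny_\mu H_2(\phi(x_\mu)),\qquad R=\E\big[\widehat C\mid A^{(2)}\big].
\]

\begin{theorem}\label{thm:op}
Let $L=2$ and $0<\varepsilon<k$. Under Assumptions~\ref{ass:teacher}--\ref{ass:g}, whp,
\[
\sqrt{d_1}\,\big\|\widehat C-R-\nu_1A^{(1)\top}A^{(2)}A^{(1)}\big\|
\le C\sqrt{\frac{d_1d^k}{n}}+\tO\bigg(\frac{\sqrt{d_1}\,d^k}{n}+\sqrt{\frac{d_1}{d^k}}+\frac1{\sqrt{d_1}}+\frac1{\sqrt d}\bigg),
\]
and $\|R\|\le C/d$. If $\nu_2\ne0$, then $\|R\|\asymp1/d$. If $g$ is odd, then $\sqrt{d_1}\|R\|=\tO(d^{-1/2})$.
\end{theorem}

Since $\|A^{(1)}A^{(1)\top}-I\|=\tO(\sqrt{d_1/d^k})$, this implies the projected bound of \citet{TDPK}, with their term $d_1^{3/2}/\sqrt d$ replaced by $(d_1/d^{\min\{k,2\}})^{1/2}$.

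Let the rows of $\widehat A^{(1)}$ be the $d_1$ orthonormal eigenvectors of $\widehat C$ whose eigenvalues are largest in absolute value. On the same sample, set $\widehat A^{(2)}=\frac1n\sum_\mu y_\mu H_2(\widehat A^{(1)}\phi(x_\mu))$. Define the overlap $\mathrm{ov}=\|\widehat A^{(1)}A^{(1)\top}\|_F^2/d_1$.

\begin{theorem}\label{thm:conj}
In the setting of Theorem~\ref{thm:op}, let $n/d^{k+\varepsilon}\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\varepsilon<2$, or if $g$ is odd, there are orthogonal matrices $O$ such that, in probability,
\[
\mathrm{ov}\to1,\qquad \frac1{d_1}\|\widehat A^{(1)}-OA^{(1)}\|_F^2\to0,\qquad \sqrt{d_1}\,\|\widehat A^{(2)}-\nu_1OA^{(2)}O^\top\|\to0 .
\]
\item If $2\le\varepsilon<k$ and $\nu_2\ne0$, then $\mathrm{ov}\le1-c$ with probability tending to one. If moreover $\varepsilon>2$, then $\mathrm{ov}\le\frac12+o_{\mathbb P}(1)$.
\end{enumerate}
\end{theorem}
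Part (a) includes the second-layer bound in recovered coordinates, also conjectured by \citet{TDPK}. Part (b) applies to the centered ReLU, for every polynomial $n\gg d^{k+\varepsilon}$.

\paragraph{Wick products from complex inputs.}
Let $\cH_j$ be the $j$th Wiener chaos of $x$ and $\Pi_j$ the projection onto it. We identify $\langle T,H_j(x)\rangle\in\cH_j$ isometrically with the symmetric tensor $T$. The Wick product of $u\in\cH_i$ and $v\in\cH_j$ is $u\diamond v=\Pi_{i+j}(uv)$. Let $u^\uparrow$ be the homogeneous part of top degree of $u$, so that $(u\diamond v)^\uparrow=u^\uparrow v^\uparrow$. For $\zeta=x+\ii\xi$, with $\xi$ an independent copy of $x$, and $u,v\in\cH_j$,
\begin{equation}\label{eq:complex}
u(x)=\E_\xi\,u^\uparrow(\zeta),\qquad \E\big[u^\uparrow(\zeta)\overline{v^\uparrow(\zeta)}\big]=2^j\langle u,v\rangle .
\end{equation}
Both identities can be checked on monomials. So an ordinary product at a complex input is an unbiased estimate of a Wick product. The algorithm stores each learned feature through its form $u^\uparrow$, which is a homogeneous polynomial network.

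\begin{algo}[Hierarchical spectral learning at depth $L$]\label{alg}
The input consists of $L$ independent batches of $n$ samples, the degrees, the widths, $\cT$, and an integer $J$. Put $y^{(L-1)}=y$ and $y^{(\ell)}=\cT(y)$ for $\ell\le L-2$. Start from $\hat w^{(0)}_a=x_a$.
\begin{enumerate}
\item For $\ell=1,\dots,L-1$:
\begin{enumerate}
\item Let $\widehat{\mathcal U}_\ell$ be the span of the Wick products of $k_\ell$ of the $\hat w_a^{(\ell-1)}$. Estimate the second identity in \eqref{eq:complex} from $n$ synthetic draws of $\zeta$, taking real parts. Choose a basis $\psi=(\psi_i)$ of $\widehat{\mathcal U}_\ell$ that is orthonormal for the estimated inner product.
\item On batch $\ell$, draw $\zeta_\mu=x_\mu+\ii\xi_\mu$ and form
\[
\widehat C_\ell=\frac1{\sqrt2\,n}\sum_{\mu=1}^ny_\mu^{(\ell)}\re\big[\psi^\uparrow(\zeta_\mu)\psi^\uparrow(\zeta_\mu)^\top\big].
\]
\item Keep the $d_\ell$ eigenpairs $(\hat\lambda_a^{(\ell)},v_a)$ largest in absolute value (all of them, if there are fewer). Set $\hat w_a^{(\ell)}=v_a^\top\psi$.
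\end{enumerate}
\item Let $\bar h=2^{-1/2}\sum_a\hat\lambda_a^{(L-1)}\hat w_a^{(L-1)}\diamond\hat w_a^{(L-1)}$. With fresh $\xi_1,\dots,\xi_d$, set $\hat h(x)=\frac1d\sum_j\re\bar h^\uparrow(x+\ii\xi_j)$.
\item Let $\hat t=\hat h/\|\hat\lambda^{(L-1)}\|$. On batch $L$, compute $\hat c_j=\frac1n\sum_\mu y_\mu\he_j(\hat t(x_\mu))$. Return $\hat f=\sum_{j\le J}\hat c_j\he_j(\hat t)$.
\end{enumerate}
\end{algo}
For $n\ge n_\star$, evaluating the learned network costs $O(\sum_\ell d_\ell D_\ell)=O(n)$ operations. The algorithm therefore uses $O(n^3)$ arithmetic operations and $O(L)$ eigendecompositions of size at most $n$.

\paragraph{Recovery of all layers.}
Let $w_a^{(\ell)}=\Pi_{K_\ell}h_a^{(\ell)}$, and let $W_\ell:\R^{d_\ell}\to\cH_{K_\ell}$ have these columns. The signal at layer $\ell$ and its estimate are the following operators on $\cH_{K_\ell}$:
\[
S_\ell=W_\ell B_\ell W_\ell^\top,\qquad \widehat S_\ell=\sum_a\hat\lambda_a^{(\ell)}\hat w_a^{(\ell)}\hat w_a^{(\ell)\top},\qquad
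B_\ell=\begin{cases}\nu_1A^{(L)},&\ell=L-1,\\[2pt] \dfrac{K_L\,\tilde\nu_2}{K_\ell\,d_\ell}\,I_{d_\ell},&\ell\le L-2.\end{cases}
\]
Let $\widehat{\mathcal V}_\ell$ be the span of the $\hat w_a^{(\ell)}$, and put $e_\ell^2=d_\ell^{-1}\sum_a\dist(w_a^{(\ell)},\widehat{\mathcal V}_\ell)^2$.

\begin{theorem}\label{thm:deep}
Fix $L\ge2$, and let Assumptions~\ref{ass:teacher}--\ref{ass:T} hold. There are $C,c>0$ such that, for $n\ge n_\star$, with probability $1-O(d^{-c})$,
\[
\max_{1\le\ell<L}\frac{\|\widehat S_\ell-S_\ell\|_F}{\|S_\ell\|_F}+\big\|\hat h-\nu_1h^{(L)}\big\|_x\le C\Big(\sqrt{\frac{n_\star}{n}}+d^{-c}\Big).
\]
If $n/n_\star\to\infty$ and $J$ is fixed, then $e_\ell\to0$ for all $\ell<L$ and $\|\hat f-f^\star\|_x^2\to\sum_{j>J}\nu_j^2$, in probability. In particular, the test error vanishes if $J\to\infty$ slowly enough.
\end{theorem}

\paragraph{Examples.}
Take quadratic layers and any $L\ge3$. Hidden widths $\sqrt d$ give $n_\star\asymp d^3$, and hidden widths $d$ give $n_\star\asymp d^4$. With the identity readout, the target lies in $\cH_{2^L}$ up to a vanishing error (Lemma~\ref{lem:geom}). The usual kernel benchmark for a target of this degree is $d^{2^L}$ samples \citep{MMM}.

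The proofs are in Appendix~\ref{app}.

\section{Gaussianity in the Teacher Weights}\label{sec:gauss}

The flattened tensors $A_a^{(\ell)}$ have covariance $\Lambda_\ell=d_{\ell-1}^{-k_\ell}\operatorname{diag}(k_\ell!/\beta!)$, with $\tr\Lambda_\ell=1$ and $\|\Lambda_\ell\|\le C/D_\ell$. Fix two inputs $x,x'$ and the layers below $\ell$. Then the pairs $(h_a^{(\ell)}(x),h_a^{(\ell)}(x'))$ are exactly i.i.d.\ centered Gaussian, with covariance and variance
\[
r_\ell(x,x')=\phi_\ell(h^{(\ell-1)}(x))^\top\Lambda_\ell\,\phi_\ell(h^{(\ell-1)}(x')),\qquad \rho_\ell(x)=r_\ell(x,x).
\]
The relevant scales are $t_\ell=d_\ell^{-1/(2K_\ell)}$. By Assumption~\ref{ass:teacher},
\[
t_0\le t_1\le\dots\le t_{L-1}\le d^{-c},\qquad t_{\ell-1}^{K_\ell}\asymp D_\ell^{-1/2}.
\]
Call a random polynomial in $x$ \emph{$t$-graded} if it is a sum of boundedly many terms $u$, each having a bounded $j$ with $\deg u\le j$ and $\|u\|_p\le C_pt^{j/2}$ for all $p$. Sums and products of $t$-graded polynomials are $t$-graded.

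\begin{lemma}[Covariances]\label{lem:cov}
Let $x,x'$ have i.i.d.\ centered Gaussian coordinate pairs, with variances $s\in[\frac12,\frac32]$ and covariance $t\ge0$. For $1\le\ell\le L$ and every $p$,
\[
\|\rho_\ell-s^{K_\ell}\|_p\le C_p\sum_{i<\ell}d_i^{-1/2},\qquad \|r_\ell\|_p\le C_p\max\{t,t_{\ell-1}\}^{K_\ell}.
\]
If $s=1$, then $\rho_\ell$ is $t_{\ell-1}$-graded.
\end{lemma}

Now fix $1\le\ell<L$ and write $h=h^{(\ell)}$, $\rho=\rho_\ell$. We have $y^{(\ell)}=F(h)$ for a link $F$ that depends only on the layers above $\ell$. It is even, because each layer is odd or even and the last is even. For $z\sim\mathcal N(0,I_{d_\ell})$, put
\[
\Gamma(s)=\E_zF(\sqrt sz),\qquad \Theta(s)=\E_z[F(\sqrt sz)H_2(z)].
\]
Let $\cG=\{|\rho-1|\le d^{-c_1}\}$. For small $c_1>0$, its complement has negligible probability by Lemma~\ref{lem:cov}. On $\cG$ we expand $F(\sqrt\rho\,z)$ in Hermite polynomials of $z=h/\sqrt\rho$, which is standard Gaussian over $A^{(\ell)}$:
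\begin{equation}\label{eq:expand}
\one_\cG\,y^{(\ell)}=\one_\cG\Gamma(\rho)+\one_\cG\big\langle\Theta(\rho),H_2(h/\sqrt\rho)\big\rangle+y_{\ge4}.
\end{equation}
Here $y_{\ge j}$ is $\one_\cG$ times the sum of the components of degree at least $j$.

The next two lemmas describe $\Gamma$ and $\Theta$. All $C^j$ norms are on $[\frac12,\frac32]$. With $m=d_{L-1}$ and a large constant $C_0$, Gaussian concentration shows that the event
\[
\cB=\big\{\|A^{(L)}\|\le C_0m^{-1/2},\quad |\|A^{(L)}\|_F^2-1|\le m^{-1/2},\quad |\tr A^{(L)}|\le m^{-1/2}\log d\big\}
\]
fails with negligible probability. When $\ell=L-1$, we condition on $A^{(L)}\in\cB$.

\begin{lemma}[Quadratic link]\label{lem:top}
Let $\ell=L-1$, and let $g$ be any measurable function of polynomial growth. In a basis where $A^{(L)}=\operatorname{diag}(b_a)$, we have $\Theta(s)=\operatorname{diag}(b_a\theta_a(s))$. For each fixed $j$,
\[
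\big\|\Gamma(s)-\E g(sG)\big\|_{C^j}+\max_a\big\|\theta_a(s)-\E[g(sG)G]\big\|_{C^j}=\tO(d_\ell^{-1/2}).
\]
Also $\E_zF(\sqrt sz)^2\le C$ for $s\in[\frac12,\frac32]$.
\end{lemma}

\begin{lemma}[Deep link]\label{lem:link}
Let $\ell\le L-2$. The variables $\|\Gamma\|_{C^j}$ and $\sup_{1/2\le s\le3/2}\E_zF(\sqrt sz)^2$ have bounded moments. For every $c_1>0$ there is $c>0$ such that
\[
\E\|\Theta(s)-B_\ell\|_F^2\le d^{-c}/d_\ell\qquad\text{whenever }|s-1|\le d^{-c_1}.
\]
\end{lemma}

The remainder in \eqref{eq:expand} may have norm of order one. However, it is almost orthogonal to the polynomials that the estimator sees.

\begin{lemma}[Higher orders]\label{lem:high}
For each fixed $j\ge4$, $\E\|\Pi_{\le2K_\ell}\,y_{\ge j}\|_x^2\le C_jD_\ell^{1-j/2}$.
\end{lemma}

Define an operator $\sM[f]$ on $\cH_{K_\ell}$ by $\langle u,\sM[f]v\rangle=\E_x[f\,(u\diamond v)]/\sqrt2$. Let $\|M\|_{(m)}$ be the Euclidean norm of the $m$ largest singular values of $M$. This is a unitarily invariant norm, bounded by both $\|M\|_F$ and $\sqrt m\|M\|$.

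\begin{lemma}[Population moment]\label{lem:pop}
With probability $1-O(d^{-c})$, $\|\sM[y^{(\ell)}]-S_\ell\|_{(d_\ell)}\le d^{-c}\|B_\ell\|_F$.
\end{lemma}
This holds on the whole chaos $\cH_{K_\ell}$, and therefore on any estimated subspace. The earlier stages of Algorithm~\ref{alg} only reduce the dimension, and with it the noise, from $d^{K_\ell}$ to $D_\ell$. No Gaussian approximation of the learned features is needed.

\section{Discussion and Limitations}

At depth two, the sample size $d^{k+\varepsilon}$ has the order of the number of parameters. For the earlier layers of a deep target, \eqref{eq:nstar} exceeds the parameter count $d_\ell D_\ell$ by a factor $d_\ell$, and we do not know whether efficient algorithms must pay it. The degrees, the widths and $\cT$ are taken as known. The depth is fixed, and our constants deteriorate quickly with it. The proofs use both Gaussian inputs and Gaussian teacher weights, and they do not address gradient-based training.

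\appendix
\section{Derivation of theoretical claims}\label{app}

\subsection{Gaussian and matrix tools}

We use three facts from \citet{Janson}.
\begin{itemize}[leftmargin=1.2em]
\item \emph{Hypercontractivity.} A Gaussian polynomial $u$ of degree $j$, possibly with values in a Hilbert space, satisfies $\|u\|_p\le(p-1)^{j/2}\|u\|_2$ for $p\ge2$. We combine it with H\"older's inequality without comment.
\item \emph{Mehler's formula.} For jointly Gaussian standard vectors with $\E zz'^\top=tI$, we have $\E[u(z)v(z')]=\sum_jt^j\langle\Pi_ju,\Pi_jv\rangle$.
\item \emph{The diagram formula.} For symmetric $T_i$, $\E\prod_i\sqrt{j_i!}\langle T_i,H_{j_i}\rangle$ is the sum of the full contractions over all pairings of the indices that have no pair inside one tensor.
\end{itemize}
Comparing leading forms, the tensor of $u\diamond v$, for $u\in\cH_i$ and $v\in\cH_j$, is
\begin{equation}\label{eq:wick}
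u\diamond v=\tbinom{i+j}{i}^{1/2}\Sym(u\otimes v).
\end{equation}
Expanding the symmetrization gives Bombieri's inequality \citep{BBEM}:
\begin{equation}\label{eq:bombieri}
\|u\diamond v\|_x^2=\sum_{q\ge0}\tbinom iq\tbinom jq\|u\otimes_qv\|_F^2\ge\|u\|_x^2\|v\|_x^2,
\end{equation}
where $\otimes_q$ contracts $q$ indices. We write $T_{(q)}$ for the flattening of $T$ with $q$ row indices.

All matrix sizes and numbers of summands below are polynomial in $d$.
\begin{enumerate}[label=(M\arabic*),leftmargin=2.8em]
\item\label{M1} A centered Gaussian $N_1\times N_2$ matrix $Y$ satisfies $\mathbb P(\|Y\|\ge t\sigma)\le(N_1+N_2)e^{-t^2/2}$, where $\sigma^2=\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\}$ \citep[Theorem~4.1.1]{Tropp}.
\item\label{M2} If the covariance matrix of the entries of $Y$ is at most $v^2I$, then $\|Y\|\le Cv\sqrt{N_1+N_2+\log d}$ whp. If $Y$ has $m$ i.i.d.\ $\mathcal N(0,\Sigma)$ columns, then $\|Y^\top Y-(\tr\Sigma)I\|=\tO(\sqrt m\|\Sigma\|_F+m\|\Sigma\|)$ whp. These are the standard consequences of scalar Gaussian and Bernstein bounds on a $1/4$-net.
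\item\label{M3} Let $Z_a$ be independent centered symmetric matrices with $\|\E Z_a^2\|\le v^2$ and $\|\,\|Z_a\|\,\|_p\le p^Cu$ for all $p\ge2$. For fixed $b$, whp, $\|\sum_ab_aZ_a\|=\tO(v\|b\|+u\max_a|b_a|)$. This is \citet[Theorem~A.1]{CGT}, after symmetrization and with $p\asymp\log d$.
\end{enumerate}

\begin{lemma}[Sampling noise]\label{lem:noise}
Let $Y$ be a random symmetric matrix. Suppose that $\|\E Y^2\|\le CD$, that $\E\langle M,Y\rangle^2\le d^{-c}D\|M\|_F^2$ for all $M$, and that $\|\,\|Y\|\,\|_p\le(Cp)^CD$ for all $p\ge2$. For $n$ independent copies, whp,
\[
\Big\|\frac1n\sum_\mu Y_\mu-\E Y\Big\|\le C\sqrt{D/n}+\tO(D/n).
\]
\end{lemma}
\begin{proof}
Let $X$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $u$. Put $\sigma^2=\|\E X^2\|$ and $v^2=\sup_{\|M\|_F\le1}\E\langle M,X\rangle^2$. The sharp matrix concentration theorem of \citet{BvH} gives, with probability at least $1-2Ne^{-t}$,
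\[
\|X\|\le2\sigma+C\big(\sqrt{v\sigma}\,(\log N)^{3/4}+v\sqrt t+u^{1/3}\sigma^{2/3}t^{2/3}+ut\big).
\]
Replace $Y$ by $Y\one\{\|Y\|\le D(\log d)^{C'}\}$. For large $C'$, this changes no sample whp and changes the mean by a negligible multiple of $D$. It preserves the first two hypotheses. The centered average then has $\sigma^2\le CD/n$, $v^2\le d^{-c}D/n$ and $u=\tO(D/n)$. Take $t\asymp\log d$ and use $u^{1/3}\sigma^{2/3}t^{2/3}\le\sigma+ut^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}

We induct on $\ell$, starting from $\rho_0=s$ and $r_0=t$. Let $m=d_\ell$ and $k=k_{\ell+1}$. Define polynomials $c_j$ by the formal identity
\[
\log\sum_{j\ge0}\frac{\he_j(u)\he_j(u')}{j!}T^j=\sum_{j\ge1}c_j(u,u')T^j .
\]
Then $c_1=uu'$, and $c_j$ has degree at most $j$ in each variable. Put $Q_j=m^{-j}\sum_ac_j(h^{(\ell)}_a(x),h^{(\ell)}_a(x'))$. By the formula for $\Lambda_{\ell+1}$,
\begin{equation}\label{eq:bell}
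r_{\ell+1}=k!\,[T^k]\exp\Big(\sum_jQ_jT^j\Big)=Q_1^k+\cdots .
\end{equation}
The dots are a fixed combination of monomials $Q_{j_1}\cdots Q_{j_i}$ with $j_1+\dots+j_i=k$ and some index at least $2$.

The pairs in the definition of $Q_j$ are conditionally i.i.d., and have bounded moments by induction. Hence
\[
\|Q_1-r_\ell\|_p\le C_pm^{-1/2},\qquad \|Q_j\|_p\le C_pm^{1-j}\le C_pm^{-j/2}\quad(j\ge2).
\]
Since $m^{-1/2}=t_\ell^{K_\ell}$, every $Q_j$ has norm at most $C_p\max\{t,t_\ell\}^{jK_\ell}$. Now \eqref{eq:bell} gives the bound on $r_{\ell+1}$. With $x'=x$, it gives $\|\rho_{\ell+1}-\rho_\ell^k\|_p\le C_pm^{-1/2}$, and so the bound on $\rho_{\ell+1}$.

Finally let $x'=x$ and $s=1$. The polynomial $Q_1-\rho_\ell$ has degree at most $2K_\ell$ and norm $O(t_\ell^{K_\ell})$. For $j\ge2$, $Q_j$ has degree at most $2jK_\ell$ and norm $O(t_\ell^{jK_\ell})$. By induction $\rho_\ell$ is $t_\ell$-graded. Thus all $Q_j$ are $t_\ell$-graded, and so is $\rho_{\ell+1}$. \qed

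\subsection{Proofs of Lemmas~\ref{lem:top}--\ref{lem:high}}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
As in \citet{TDPK}, sign symmetry makes $\Theta(s)$ diagonal. Let $m=d_\ell$, $Z=\sum_ab_a\he_2(z_a)$ and $\tau=\sum_ab_a/\sqrt2=\tO(m^{-1/2})$. Then $F(\sqrt sz)=g(sZ+(s-1)\tau)$, which has bounded moments. The characteristic function $\chi=e^\omega$ of $Z$ satisfies
\[
\omega(0)=\omega'(0)=0,\qquad \omega''(t)=-\sum_a\frac{b_a^2}{(1-\ii\sqrt2b_at)^2},\qquad |\chi(t)|=\prod_a(1+2b_a^2t^2)^{-1/4}.
\]
On $\cB$, the function $\omega(t)+t^2/2$ and each of its derivatives is therefore $O(m^{-1/2}(1+|t|)^3)$. Concavity of the logarithm gives $|\chi(t)|\le(1+t^2/(4N))^{-N}$ for $N=m/(8C_0^2)$. The right side decreases in $N$, so this holds for every fixed $N$ once $d$ is large. It follows that each fixed Schwartz seminorm of $\chi-e^{-t^2/2}$ is $O(m^{-1/2})$.

Next, $\E[e^{\ii tZ}\he_2(z_a)]=b_a\chi_a(t)$ with $\chi_a(t)=\ii t\chi(t)/(1-\ii\sqrt2b_at)$. The same seminorm bound holds for $\chi_a-\ii te^{-t^2/2}$, uniformly in $a$. Let $f$ and $f_a$ be the inverse Fourier transforms of $\chi$ and $\chi_a$, and let $\varphi$ be the Gaussian density. Each fixed Schwartz seminorm of $f-\varphi$ and of $f_a(u)-u\varphi(u)$ is then $O(m^{-1/2})$. Now
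\[
\Gamma(s)=\int g(u)\,\frac1s\,f\Big(\frac{u-(s-1)\tau}{s}\Big)\,du,
\]
and $\theta_a(s)$ is the same integral with $f_a$ in place of $f$. Differentiating under the integral proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
Let $m=d_\ell$ and $\bar k=K_L/K_\ell$. Write $F=\tilde g\circ P$, where $P$ is the polynomial computed by the layers above $\ell$. Lemma~\ref{lem:cov} applies to this subnetwork.

\emph{Moments.} The polynomial $u\mapsto P(uz)$ has degree at most $\bar k$, and its values for $u^2\in[\frac12,\frac32]$ have bounded moments. By interpolation, so do its coefficients. Hence $\sup_s|\partial_s^jF(\sqrt sz)|$ has bounded moments. This proves the first assertion. It also holds at layer $L-1$ for the readout $\tilde g$.

\emph{Trace.} Differentiating the Gaussian density gives $\tr\Theta(s)=\sqrt2\,s\,\Gamma'(s)$. For independent $z,z'$, the pair $(P(\sqrt sz),P(\sqrt sz'))$ is Gaussian over $A^{(L)}$. By Lemma~\ref{lem:cov}, its covariance matrix is within $O(d^{-c})$ of $s^{\bar k}I_2$ in every $L^p$. We can thus couple it with $s^{\bar k/2}(G,G')$, for independent $G,G'$, at $L^p$ distance $O(d^{-c})$. Computing the first two moments of $\Gamma(s)$ gives
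\[
\|\Gamma(s)-\Gamma_\infty(s)\|_2\le d^{-c},\qquad \Gamma_\infty(s)=\E\tilde g(s^{\bar k/2}G),
\]
uniformly in $s$. The second derivatives are bounded in $L^2$, so a finite difference of step $d^{-c/2}$ gives $\|\Gamma'(s)-\Gamma_\infty'(s)\|_2\le Cd^{-c/2}$. Since $\sqrt2\,\Gamma_\infty'(1)=\bar k\tilde\nu_2=\tr B_\ell$, we obtain $\E(\tr\Theta(s)-\tr B_\ell)^2\le d^{-c}$ for $|s-1|\le d^{-c_1}$, after decreasing $c$.

\emph{Traceless part.} It remains to show that the mean squared Frobenius distance from $\Theta(s)$ to the multiples of $I$ is at most $d^{-c}/m$. We use downward induction on $\ell$. Let $\Gamma^+,\Theta^+$ be the quantities at layer $\ell+1$ for the readout $\tilde g$. For every $c_2>0$, there is $c>0$ with
\begin{equation}\label{eq:ind}
\E\|\Theta^+(s')\|_F^2\le d^{-c}\qquad\text{for }|s'-1|\le d^{-c_2}.
\end{equation}
If $\ell+1=L-1$, this follows from Lemma~\ref{lem:top} and $\E[\tilde g(G)G]=0$, the contribution of $\cB^c$ being negligible. Otherwise it follows from the induction hypothesis and $\|B_{\ell+1}\|_F^2\le C/d_{\ell+1}$.

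Let $\varrho$ and $r$ be the variance and covariance of layer $\ell+1$ at the independent inputs $\sqrt sz,\sqrt sz'$. For small $c_2$, the event $\cG^+=\{|\varrho-1|\le d^{-c_2}\}$ fails with negligible probability. Up to a negligible error in $L^2$,
\[
\Theta(s)=\E_z[\one_{\cG^+}\Gamma^+(\varrho)H_2(z)]+\E_z[v(z)H_2(z)],\qquad v(z)=\one_{\cG^+}\big(F(\sqrt sz)-\Gamma^+(\varrho)\big).
\]
The first term is a multiple of $I$, because $\varrho$ is invariant under signed permutations of $z$. Apply Mehler's formula over $A^{(\ell+1)}$ to the expansion \eqref{eq:expand} of $v$, and then average over the higher layers. By \eqref{eq:ind}, the teacher average of $v(z)v(z')$ is at most $C(d^{-c}r^2+r^4)$ in absolute value. Lemma~\ref{lem:cov} and $k_{\ell+1}\ge2$ give $\|r\|_p\le C_p/m$. Also $\|\langle H_2(z),H_2(z')\rangle\|_2\le m$. Therefore
\[
\E\big\|\E_z[vH_2]\big\|_F^2=\E\big[v(z)v(z')\langle H_2(z),H_2(z')\rangle\big]\le C(d^{-c}m^{-1}+m^{-3}).\qedhere
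\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:high}]
Let $x,x'$ be standard Gaussian inputs with correlation $t=t_{\ell-1}$. For a fixed teacher, Mehler's formula over the input gives
\[
t^{2K_\ell}\|\Pi_{\le2K_\ell}\,y_{\ge j}\|_x^2\le\E_{x,x'}[y_{\ge j}(x)y_{\ge j}(x')].
\]
Now fix the inputs and all layers but $\ell$. The normalized features at $x$ and $x'$ have correlation $r_\ell/\sqrt{\rho(x)\rho(x')}$. When both inputs lie in $\cG$, its absolute value is at most $\min\{1,2|r_\ell|\}$. Mehler's formula over $A^{(\ell)}$ gives
\[
\big|\E_{A^{(\ell)}}[y_{\ge j}(x)y_{\ge j}(x')]\big|\le|2r_\ell|^j\sup_{1/2\le s\le3/2}\E_zF(\sqrt sz)^2 .
\]
By Lemmas~\ref{lem:cov}--\ref{lem:link}, the right side has mean $O(t^{jK_\ell})$. Since $t^{K_\ell}\asymp D_\ell^{-1/2}$, the lemma follows.
\end{proof}

\subsection{Geometry of the teacher features}

Given the layers below $\ell$, the tensors $w_a^{(\ell)}$ are i.i.d.\ centered Gaussian. Indeed, \eqref{eq:wick} gives
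\begin{equation}\label{eq:rec}
w_a^{(\ell)}=\alpha_\ell\Sym\big(W_{\ell-1}^{\otimes k_\ell}A_a^{(\ell)}\big),\qquad W_0=I_d,
\end{equation}
where $\alpha_\ell$ depends only on the degrees. Let $\Sigma_\ell$ be their conditional covariance. Its partial trace onto $q$ tensor factors is $\Sigma_\ell^{[q]}=\E_{A^{(\ell)}}[w_{(q)}w_{(q)}^\top]$. In particular $\Sigma_\ell^{[0]}=\tr\Sigma_\ell$ and $\Sigma_\ell^{[K_\ell]}=\Sigma_\ell$.

\begin{lemma}\label{lem:geom}
Whp, for $1\le\ell\le L$ and $0\le q\le K_\ell$,
\[
\|\Sigma_\ell^{[q]}\|=\tO(t_{\ell-1}^{2q}),\qquad \|W_\ell^\top W_\ell-I\|\le d^{-c},\qquad \|h^{(L)}-w^{(L)}\|_x\le d^{-c}.
\]
\end{lemma}
\begin{proof}
Put $\Omega_\ell=W_\ell W_\ell^\top/d_\ell$. We prove the first bound together with $\|\Omega_\ell^{[q]}\|=\tO(t_\ell^{2q})$ for $\ell<L$. The latter holds for $\Omega_0=I/d$.

The tensor $W_{\ell-1}^{\otimes k_\ell}A_a^{(\ell)}$ has covariance at most $k_\ell!\,\Omega_{\ell-1}^{\otimes k_\ell}$. By Jensen's inequality, $\Sigma_\ell$ is at most a constant times the average of $\pi\,\Omega_{\ell-1}^{\otimes k_\ell}\pi^{-1}$ over permutations $\pi$ of the $K_\ell$ factors. Partial traces preserve the semidefinite order. Up to a permutation of factors, the partial trace of each term is $\bigotimes_i\Omega_{\ell-1}^{[q_i]}$ with $\sum_iq_i=q$. Hence $\|\Sigma_\ell^{[q]}\|=\tO(t_{\ell-1}^{2q})$.

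Next, $d_\ell\Omega_\ell^{[q]}=YY^\top$, where $Y$ concatenates the flattenings $(w_a^{(\ell)})_{(q)}$. This Gaussian matrix has $\E YY^\top=d_\ell\Sigma_\ell^{[q]}$ and $\E Y^\top Y=I\otimes\Sigma_\ell^{[K_\ell-q]}$. By \ref{M1},
\[
\|\Omega_\ell^{[q]}\|=\tO(t_{\ell-1}^{2q}+d_\ell^{-1})=\tO(t_\ell^{2q}),
\]
which closes the induction. In particular $\|\Sigma_\ell\|=\tO(D_\ell^{-1})$ and $\|\Sigma_\ell\|_F=\tO(D_\ell^{-1/2})$.

By \ref{M2}, the second bound follows from $|\tr\Sigma_\ell-1|\le d^{-c}$, which we also prove by induction. We have
\[
\tr\Sigma_\ell=\sum_\beta(\Lambda_\ell)_{\beta\beta}\big\|\Pi_{K_\ell}\phi_{\ell,\beta}(h^{(\ell-1)})\big\|_x^2\le\E_x\rho_\ell\le1+d^{-c}
\]
whp, by Lemma~\ref{lem:cov}. The indices $\beta\in\{0,1\}^{d_{\ell-1}}$ have total weight $1-O(1/d_{\ell-1})$. For each of them, the projection is a Wick product of $k_\ell$ columns of $W_{\ell-1}$. By \eqref{eq:bombieri} and induction, its norm is at least $1-O(d^{-c})$. This gives the lower bound.

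Finally, $\E_{A^{(L)}}\|h^{(L)}-w^{(L)}\|_x^2=\E_x\rho_L-\tr\Sigma_L=O(d^{-c})$. Hypercontractivity in $A^{(L)}$ gives the third bound.
\end{proof}
On this event $\|h^{(L)}\|_x\le2$. Given the teacher, all labels thus have $L^p$ norm at most $(Cp)^C$.

\subsection{Proof of Theorem~\ref{thm:op}}

Write $m=d_1$, $D=D_1$, $\Lambda=\Lambda_1$ and $A=A^{(1)}$, with rows $A_a$. Condition on $B=A^{(2)}\in\cB$. The law of $A$ is invariant under left rotations, so we may take $B=\operatorname{diag}(b_a)$. For a unit vector $v$, let $f_v=\langle v,\phi\rangle$. Put $\sC[u]=\E_x[uH_2(\phi)]$. Since $v^\top\sC[u]v=\E_x[u(f_v^2-1)]/\sqrt2$,
\begin{equation}\label{eq:Cbound}
\|\sC[u]\|\le C\|\Pi_{\le2k}u\|_x .
\end{equation}
By the diagram formula, $\E[\langle T,H_j\rangle H_k^{\otimes s}]$ is a bounded combination of index permutations of $T\otimes I_d^{\otimes(sk-j)/2}$. It vanishes unless $sk-j$ is even and nonnegative. Hence
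\begin{equation}\label{eq:tensor}
\|\E_x[u\,\phi^{\otimes s}]\|_F\le C\sum_{j\le sk,\ sk-j\text{ even}}d^{(sk-j)/4}\|\Pi_ju\|_x .
\end{equation}
For $s=2$ and centered $u$, duality gives
\begin{equation}\label{eq:qf}
\|\phi^\top M\phi-\tr M\|_x\le Cd^{(k-1)/2}\|M\|_F .
\end{equation}

\paragraph{Step 1: sampling noise.}
Given the teacher, $Y=yH_2(\phi)$ satisfies $\|Y\|\le|y|(\|\phi\|^2+1)$ and $\E\|Yv\|^2\le\E[y^2(\|\phi\|^2f_v^2+1)]\le CD$. Together with \eqref{eq:qf}, these give the hypotheses of Lemma~\ref{lem:noise}. So $\|\widehat C-\sC[y]\|\le C\sqrt{D/n}+\tO(D/n)$ whp.

\paragraph{Step 2: expansion.}
Note that $R=\sC[\Gamma(\rho)]$. By Lemma~\ref{lem:top}, for each fixed $j$,
\[
\theta_a(s)/s=\sum_{i<j}\theta_{ai}(s-1)^i+O(|s-1|^j),\qquad |\theta_{ai}|\le C,\qquad \theta_{a0}=\nu_1+\tO(m^{-1/2}).
\]
Given $x$, the variables $h_a^2-\rho$ are independent and centered. Since $\|\rho-1\|_p\le C_pd^{-1/2}$, \eqref{eq:expand} becomes
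\[
y=\Gamma(\rho)+\sum_{i<j}\sum_ab_a\theta_{ai}(\rho-1)^i\,\frac{h_a^2-\rho}{\sqrt2}+y_{\ge4}+e,\qquad \|e\|_2\le Cd^{-j/2}.
\]
Choose $j$ large in terms of the desired failure probability. By Markov's inequality and Lemma~\ref{lem:high}, both $\|e\|_x$ and $\|\Pi_{\le2k}y_{\ge j}\|_x$ are at most $D^{-1/2}$. The function $\Pi_{\le2k}(y_{\ge4}-y_{\ge j})$ is a polynomial of degree less than $j$ in $A$, with values in $L^2$ and mean square $O(1/D)$. Its norm is therefore $\tO(D^{-1/2})$ whp. By \eqref{eq:Cbound}, $\|\sC[y_{\ge4}+e]\|=\tO(D^{-1/2})$.

\paragraph{Step 3: the quadratic terms.}
For each $i<j$, the matrices
\[
Z_{ai}=\sC\big[(\rho-1)^i(h_a^2-\rho)/\sqrt2\big]-\one_{i=0}\,(A_aA_a^\top-\Lambda)
\]
are centered and independent over $a$. We claim that
\begin{equation}\label{eq:Z}
\big\|\,\|Z_{ai}\|\,\big\|_p\le p\,\tO(d^{-1/2}),\qquad \|\E Z_{ai}^2\|\le C/D .
\end{equation}
For $i\ge1$, \eqref{eq:Cbound} gives $\|Z_{ai}\|\le Cd^{-1/2}(1+\|A_a\|^2)$. For $i=0$, expand $\E_x[h_a^2f_v^2]$ in diagrams. The disconnected ones sum to $\|A_a\|^2+2\langle A_a,v\rangle^2$. Each connected one is the inner product of $A_a\otimes_qv$ with an index permutation of itself, for some $0<q<k$. It is thus at most $\|(A_a)_{(q)}\|^2$. It follows that
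\[
\big\|\sC[h_a^2/\sqrt2]-A_aA_a^\top\big\|\le C\max_{0<q<k}\|(A_a)_{(q)}\|^2 .
\]
By \ref{M1}, the right side has $L^p$ norm $p\,\tO(1/d)$. Centering gives the first bound in \eqref{eq:Z}.

For the second, let $u=(\rho-1)^i$. Apply $\operatorname{Var}(A_a^\top MA_a)\le2\|\Lambda\|^2\|M\|_F^2$ to each coordinate of $Z_{ai}v$. This yields
\[
\E\|Z_{ai}v\|^2\le CD^{-2}\Big(\|\E_x[uf_v\,\phi^{\otimes3}]\|_F^2+\|\E_x[u\,\phi^{\otimes2}]\|_F^2+D\Big).
\]
The middle term is $O(D)$ by \eqref{eq:tensor}. By Lemma~\ref{lem:cov}, $u$ is a sum of terms, each with degree at most some $q$ and norm $O(d^{-q/4})$. Such a term contributes to $\Pi_l(uf_v)$ only if $q\ge k-l$. Thus $\|\Pi_l(uf_v)\|_x\le Cd^{-(k-l)/4}$ for all $l$. By \eqref{eq:tensor} with $s=3$, the first term is $O(D)$ as well. This proves \eqref{eq:Z}.

Now \ref{M3} gives $\|\sum_ab_a\theta_{ai}Z_{ai}\|=\tO(D^{-1/2}+(md)^{-1/2})$. Also $\|\sum_ab_a\theta_{a0}\Lambda\|\le C\sqrt m/D\le CD^{-1/2}$. Since $\|A\|\le2$ whp, replacing $\theta_{a0}$ by $\nu_1$ in $\sum_ab_a\theta_{a0}A_aA_a^\top$ costs $\tO(1/m)$. Altogether,
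\[
\|\sC[y]-R-\nu_1A^\top BA\|=\tO\big(D^{-1/2}+m^{-1}+(md)^{-1/2}\big).
\]
With Step 1, this is the stated inequality.

\paragraph{Step 4: the matrix $R$.}
By \eqref{eq:bell}, $\rho=1+k(\|x\|^2-d)/d$ up to an $L^2$ error $O(1/d)$. Hence
\[
\Gamma(\rho)=\Gamma(1)+\Gamma'(1)\frac kd(\|x\|^2-d)+e',\qquad \|e'\|_x\le C/d .
\]
For $|\beta|=|\beta'|=k$, we have $\E[x_i^2\phi_\beta\phi_{\beta'}]=(2\beta_i+1)\one_{\beta=\beta'}$. So $\sC[\|x\|^2-d]=\sqrt2\,kI$, while $\sC[1]=0$. Therefore
\[
R=\frac{\sqrt2\,k^2\Gamma'(1)}{d}I+\sC[e'],\qquad \|R\|\le C/d .
\]
Let $P$ project on the coordinates $\beta\in\{0,1\}^d$, so that $\tr P=D(1-O(1/d))$. The function $\rho$ is invariant under signed permutations of $x$. By sign changes, $R_{\beta\beta'}=0$ unless $\beta\equiv\beta'\pmod2$, and for $\beta\in\{0,1\}^d$ this forces $\beta'=\beta$. By permutations, $RP=\kappa P$ for a scalar $\kappa$. By \eqref{eq:qf}, $|\tr(P\sC[e'])|/\tr P\le Cd^{-3/2}$. Lemma~\ref{lem:top} gives $\Gamma'(1)=\sqrt2\nu_2+o(1)$. Thus
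\begin{equation}\label{eq:kappa}
RP=\kappa P,\qquad \kappa=\frac{2k^2\nu_2+o(1)}{d},
\end{equation}
and $\|R\|\asymp1/d$ when $\nu_2\ne0$. If $g$ is odd, Lemma~\ref{lem:top} gives $\|\Gamma\|_{C^1}=\tO(m^{-1/2})$. Then $\|R\|\le C\|\Gamma(\rho)-\Gamma(1)\|_x=\tO((md)^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:conj}}

Keep the notation above, and put $V=\widehat A^{(1)\top}$. By Wigner's theorem, the empirical law of the $\sqrt m\,b_a$ converges in probability to the semicircle law on $[-2,2]$.

\emph{(a)} Let $U=A^\top(AA^\top)^{-1/2}$, so that $\|U-A^\top\|=o(1)$ by \ref{M2}. Put $M=\nu_1B$ and $\widehat M=V^\top\widehat CV=\widehat A^{(2)}$. Theorem~\ref{thm:op} gives $\|\widehat C-UMU^\top\|=o(m^{-1/2})$. Since $V\widehat MV^\top$ is a best approximation of rank $m$ to $\widehat C$,
\[
\eta:=\|V\widehat MV^\top-UMU^\top\|=o(m^{-1/2}).
\]
In particular $\|(I-VV^\top)UM\|\le\eta$. For fixed $\delta>0$, each column of $U$ with $\sqrt m|b_a|\ge\delta$ is thus within $o(1)$ of the range of $V$. Letting $\delta\to0$ gives $\|(I-VV^\top)U\|_F^2=o_{\mathbb P}(m)$, and $\mathrm{ov}\to1$.

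Take the polar decomposition $T=V^\top U=O|T|$. Then
\[
\|V^\top-OU^\top\|_F^2=2\tr(I-|T|)\le2\|(I-VV^\top)U\|_F^2=o_{\mathbb P}(m).
\]
Since $(I-|T|)^2\preceq I-|T|^2$, we have $\|(O-T)M\|\le\|(I-VV^\top)UM\|\le\eta$. Exchanging $U$ and $V$ gives $\|\widehat M(O-T)\|\le\eta$. Also $\|\widehat MT-TM\|\le\eta$. Hence $\|\widehat M-OMO^\top\|\le3\eta$.

\emph{(b)} Replacing $g$ by $-g$ if needed, assume $\nu_2>0$. By \eqref{eq:kappa}, $\bar\kappa=\sqrt m\,\kappa$ is bounded below by a positive constant, and it diverges if $\varepsilon>2$. By \ref{M2}, $\|A(I-P)\|=o(1)$. So $PA^\top(APA^\top)^{-1/2}$ is within $o(1)$ of $A^\top$. Call its orthonormal columns $u_a$, and put $\vartheta_a=\nu_1\sqrt m\,b_a$. Theorem~\ref{thm:op} gives, in operator norm,
\[
X:=\sqrt m(\widehat C-\kappa I)=\sqrt m(R-\kappa I)+\sum_a\vartheta_au_au_a^\top+o(1).
\]
The first term vanishes on the range of $P$. This has two consequences. First, $\max_a\|(X-\vartheta_a)u_a\|=o(1)$. Second, at least $\tr P-m>m$ eigenvalues of $X$ are $o(1)$.

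The estimator selects the $m$ eigenvalues $\lambda$ of $X$ with the largest $|\bar\kappa+\lambda|$. By the second consequence, none of them lies in $(-2\bar\kappa+o(1),-o(1))$. By the first, $\|V^\top u_a\|=o(1)$ uniformly over the $a$ with $-\bar\kappa\le\vartheta_a\le-\delta$, for any fixed $\delta>0$. For small $\delta$, these indices have positive limiting proportion. When $\bar\kappa\to\infty$, that proportion tends to $1/2$ as $\delta\to0$. Since $\mathrm{ov}=m^{-1}\sum_a\|V^\top u_a\|^2+o(1)$, both claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:pop}}

Write $m=d_\ell$, $D=D_\ell$, $K=K_\ell$, $B=B_\ell$ and $t=t_{\ell-1}$. In both cases of the definition of $B_\ell$,
\begin{equation}\label{eq:B}
\sqrt m\|B\|\le C\|B\|_F,\qquad |\tr B|\le C,\qquad D^{-1/2}\le d^{-c}\|B\|_F .
\end{equation}

\paragraph{Step 1: the component of degree $2K$.}
We show that
\begin{equation}\label{eq:topdeg}
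\E\big\|\Pi_{2K}\big(y^{(\ell)}-\langle B,H_2(h)\rangle\big)\big\|_x^2\le d^{-c}\|B\|_F^2 .
\end{equation}
The contribution of $\cG^c$ is negligible, so we treat the three terms of \eqref{eq:expand}. Lemma~\ref{lem:high} bounds the contribution of $y_{\ge4}$ by $C/D$.

Each power $(\rho-1)^i$ is $t$-graded, and only its terms of degree at least $2K$ survive $\Pi_{2K}$. Hence $\E\|\Pi_{2K}(\rho-1)^i\|_x^2\le Ct^{2K}\le C/D$. Expand $\Gamma$ around $1$ to an order so high that the remainder on $\cG$ has mean square $O(1/D)$. The Taylor coefficients are independent of $x$ and of $\rho$. They have bounded moments by Lemmas~\ref{lem:top} and~\ref{lem:link}. So $\one_\cG\Gamma(\rho)$ contributes $O(1/D)$.

Finally, write $\langle B,H_2(h)\rangle=\langle\rho B,H_2(h/\sqrt\rho)\rangle+(\rho-1)\tr B/\sqrt2$. The last term again contributes $O(1/D)$. Averaging first over $A^{(\ell)}$, and using that $\Theta$ is independent of $\rho$,
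\[
\E\Big[\one_\cG\big\langle\Theta(\rho)-\rho B,H_2(h/\sqrt\rho)\big\rangle^2\Big]=\E\big[\one_\cG\|\Theta(\rho)-\rho B\|_F^2\big]\le d^{-c}\|B\|_F^2
\]
by Lemmas~\ref{lem:top} and~\ref{lem:link}. With \eqref{eq:B}, this proves \eqref{eq:topdeg}.

\paragraph{Step 2: unfolding.}
By \eqref{eq:wick}, $\sM[f]$ is a constant multiple of the square flattening of $\Pi_{2K}f$. Thus $\|\sM[f]\|_F\le C\|\Pi_{2K}f\|_x$. By \eqref{eq:topdeg} and Markov's inequality, we may replace $y^{(\ell)}$ by $\langle B,H_2(h)\rangle$.

Condition on the lower layers, assuming the bounds on $\Sigma_\ell^{[q]}$ in Lemma~\ref{lem:geom}. Rotating the i.i.d.\ Gaussian tensors $w_a=w_a^{(\ell)}$, we may take $B=\operatorname{diag}(b_a)$. Then $\Pi_{2K}\langle B,H_2(h)\rangle=\sum_ab_a\,w_a\diamond w_a/\sqrt2$. Expanding the symmetrization in \eqref{eq:wick} gives
\[
\sM\big[w\diamond w/\sqrt2\big]=ww^\top+N(w),\qquad N(w)=\frac12\sum_{q=1}^{K-1}\binom Kq^2\Sym\big(w_{(q)}\otimes w_{(q)}^\top\big)\Sym .
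\]
The rank-one terms sum to $S_\ell$. It remains to bound $\sum_ab_aN(w_a)$.

Fix $0<q<K$, and write $Y=w_{(q)}=\sum_iG_iY_i$ with independent standard Gaussians $G_i$. The entries of $\E[Y\otimes Y^\top]$ are a rearrangement of those of $\Sigma_\ell$. So $\|\E N(w)\|_F=\tO(D^{-1/2})$. By \ref{M1}, $\|Y\otimes Y^\top\|=\|Y\|^2$ has $L^p$ norm $p\,\tO(t^2)$. The centered matrix $Z=\sum_{i,j}(G_iG_j-\delta_{ij})Y_i\otimes Y_j^\top$ satisfies, for unit $v$,
\[
\E\|Zv\|^2\le2\sum_{i,j}\|(Y_i\otimes Y_j^\top)v\|^2=2v^\top\big(\Sigma_\ell^{[K-q]}\otimes\Sigma_\ell^{[q]}\big)v=\tO(t^{2K})=\tO(1/D).
\]
Bound the mean in Frobenius norm and the centered sum by \ref{M3}. Whp,
\[
\Big\|\sum_ab_aN(w_a)\Big\|_{(m)}=\tO\Big(|\tr B|\,D^{-1/2}+\sqrt{m/D}\,\|B\|_F+t^2\sqrt m\,\|B\|\Big).
\]
By \eqref{eq:B} and $m/D\le d^{-c}$, this is at most $d^{-c}\|B\|_F$ after decreasing $c$. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

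Fix a teacher satisfying $\cB$ and the conclusions of Lemmas~\ref{lem:pop} and~\ref{lem:geom}. Since $k_\ell\ge2$ for $\ell\ge2$, \ref{M2} lets us also assume
\begin{equation}\label{eq:flat}
\max_a\big\|(A_a^{(\ell)})_{(1)}\big\|\le Cd_{\ell-1}^{-1/2}\qquad(2\le\ell<L).
\end{equation}
Note that $\|S_\ell\|_F=(1+o(1))\|B_\ell\|_F$. Put $\eta=\sqrt{n_\star/n}+d^{-c}$. We induct on $\ell$, with the hypothesis $e_{\ell-1}\le C\eta$. It holds at the start because $e_0=0$. Condition on the earlier stages, and write $m=d_\ell$, $D=D_\ell$.

\paragraph{Step 1: the candidate space nearly contains the features.}
For $\ell=1$, $\widehat{\mathcal U}_1=\cH_{k_1}$ contains them. For $\ell\ge2$, let $W'$ be $W_{\ell-1}$ with its columns projected on $\widehat{\mathcal V}_{\ell-1}$. Substituting $W'$ in \eqref{eq:rec} produces an element of $\widehat{\mathcal U}_\ell$. Change one tensor factor at a time, and use $\|W'\|\le\|W_{\ell-1}\|\le2$ and \eqref{eq:flat}:
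\begin{equation}\label{eq:contain}
\dist(w_a^{(\ell)},\widehat{\mathcal U}_\ell)\le C\|W_{\ell-1}-W'\|_F\,\big\|(A_a^{(\ell)})_{(1)}\big\|\le Ce_{\ell-1}.
\end{equation}
This bound is deterministic, so it does not matter that $W'$ depends on $A^{(\ell)}$.

\paragraph{Step 2: whitening and noise.}
The space $\widehat{\mathcal U}_\ell$ has dimension at most $D$, and $n\ge mD$. In an exact orthonormal basis, the estimated Gram matrix has mean $I$ by \eqref{eq:complex}. By hypercontractivity and \ref{M3}, it is within $\tO(\sqrt{D/n})\le d^{-c}$ of $I$ whp. So the map $\Psi$ with columns $\psi_i$ satisfies $\|\Psi^\top\Psi-I\|\le Cd^{-c}$. The operator $P=\Psi\Psi^\top$ is equally close to the projection on $\widehat{\mathcal U}_\ell$.

Given $\Psi$, \eqref{eq:complex} shows that $\E\widehat C_\ell=\Psi^\top\sM[y^{(\ell)}]\Psi$. By \eqref{eq:complex} and \eqref{eq:wick}, the vector $u=\psi^\uparrow(\zeta)$ satisfies
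\[
\|v^\top u\|_2\le C\|v\|,\qquad \big\|\,\|u\|\,\big\|_2\le C\sqrt D,\qquad \|u^\top Mu\|_2\le C\|M\|_F .
\]
With hypercontractivity, these give the hypotheses of Lemma~\ref{lem:noise} for $Y=y^{(\ell)}\re[uu^\top]/\sqrt2$. Hence $\|\widehat C_\ell-\E\widehat C_\ell\|\le C\sqrt{D/n}$ whp.

Let $\widehat M=\Psi\widehat C_\ell\Psi^\top$. By Lemma~\ref{lem:pop}, \eqref{eq:contain} and \eqref{eq:B},
\begin{align*}
\|\widehat M-S_\ell\|_{(m)}&\le C\sqrt{mD/n}+\big\|P(\sM[y^{(\ell)}]-S_\ell)P\big\|_{(m)}+\|PS_\ell P-S_\ell\|_F\\
&\le C\sqrt{mD/n}+Cd^{-c}\|B_\ell\|_F+C\sqrt m\,\|B_\ell\|\,e_{\ell-1}\ \le\ C\eta\|B_\ell\|_F .
\end{align*}
The last step uses $mD/\|B_\ell\|_F^2\le Cn_\star$, which follows from \eqref{eq:nstar}.

\paragraph{Step 3: truncation.}
Let $\sigma_i$ denote singular values in decreasing order. Since $\Psi$ is nearly an isometry and $S_\ell$ has rank at most $m$, Weyl's inequality gives
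\[
\sigma_i(\widehat M-\widehat S_\ell)\le2\sigma_{m+i}(\widehat C_\ell)\le4\sigma_{m+i}(\widehat M)\le4\sigma_i(\widehat M-S_\ell).
\]
The operator $\widehat S_\ell-S_\ell$ has rank at most $2m$. Therefore
\[
\|\widehat S_\ell-S_\ell\|_F\le\sqrt2\,\|\widehat S_\ell-S_\ell\|_{(m)}\le C\eta\|B_\ell\|_F .
\]
Let $Q$ project on the orthogonal complement of $\widehat{\mathcal V}_\ell$. Since $Q\widehat S_\ell=0$ and $W_\ell$ is nearly an isometry,
\[
\|QW_\ell B_\ell\|_F\le C\eta\|B_\ell\|_F .
\]
For $\ell\le L-2$, $B_\ell$ is a multiple of $I$, so this says $e_\ell\le C\eta$. The induction is complete. For $\ell=L-1$, separate the eigenvalues of $A^{(L)}$ that are smaller than $\delta/\sqrt m$ in absolute value. The semicircle law gives $e_{L-1}^2\le C(\delta+\eta^2/\delta^2)+o_{\mathbb P}(1)$ for every fixed $\delta>0$. Thus $e_{L-1}\to0$ when $\eta\to0$.

\paragraph{Step 4: the last layer and the readout.}
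By \eqref{eq:wick}, the linear map $uv^\top\mapsto u\diamond v/\sqrt2$ is bounded from the Frobenius norm to $L^2$. It sends $\widehat S_{L-1}$ to $\bar h$ and $S_{L-1}$ to $\nu_1w^{(L)}$. By Lemma~\ref{lem:geom}, $\|\bar h-\nu_1h^{(L)}\|_x\le C\eta$. By \eqref{eq:complex}, $\E_\xi\|\hat h-\bar h\|_x^2\le C/d$. Markov's inequality now gives the bound on $\hat h$.

Suppose that $n/n_\star\to\infty$, and let $\varsigma$ be the sign of $\nu_1$. Then $\|\hat\lambda^{(L-1)}\|=(1+o(1))\|\widehat S_{L-1}\|_F\to|\nu_1|$, so $\|\hat t-\varsigma h^{(L)}\|_x\to0$. Both are polynomials of bounded degree. Hence $\|\he_j(\hat t)-\varsigma^j\he_j(h^{(L)})\|_x\to0$ for each $j$.

For every measurable $u$ of polynomial growth, $\E_xu(h^{(L)})\to\E u(G)$ in probability over the teacher. Indeed, at two independent inputs the values of $h^{(L)}$ are conditionally Gaussian. Their covariance matrix tends to $I_2$ in every $L^p$ by Lemma~\ref{lem:cov}. So the first two moments of $\E_xu(h^{(L)})$ converge to $\E u(G)$ and its square.

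Each $\hat c_j$ has conditional variance $O(1/n)$. Taking $u=g\,\he_j$ therefore gives $\hat c_j\to\varsigma^j\nu_j$, and
\[
\Big\|\hat f-\sum_{j\le J}\nu_j\he_j(h^{(L)})\Big\|_x\to0 .
\]
Taking $u=(g-\sum_{j\le J}\nu_j\he_j)^2$ gives $\|\hat f-f^\star\|_x^2\to\sum_{j>J}\nu_j^2$. \qed

\end{document}
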